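# Degree, width and depth in power series expansion neural networks: sharp rates and a VP versus VNP barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A power series expansion network (PSENet) of width $W$, depth $L$ and degree $n$ has about $P=LW(W+n)$ parameters. We prove that it approximates the unit ball of $C^s([0,1]^d)$ with uniform error $O((PL\log(Wn))^{-s/d})$ for every $n\ge2$, once $W$ and $L$ exceed constants depending on $s$ and $d$. This order is sharp for bounded depth and for width $O(\log n)$. It is also sharp for networks with polynomially bounded weights and activations whose depth is at most polynomial in $Wn$. With $p\ge Cn$ parameters in any arrangement, the error has exact order $(p^2\log n/n)^{-s/d}$, so the optimal degree is bounded.

For unrestricted networks that are both wide and deep we do not find the order, but we identify an obstacle. If $\mathrm{VP}=\mathrm{VNP}$, the VC-dimension bound of Bartlett, Maiorov and Meir is attained up to a factor $\log L$, at a width polynomial in $L$. Finally, we lower the bound on the number of sign changes of a univariate degree-two network of polynomial width from $\exp(O(L^2))$ to $\exp(O(L^2/\log L))$. Replacing this $O$ by $o$ for all polynomial widths would prove $\mathrm{VP}\ne\mathrm{VNP}$.

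## Highlights

- Sharp joint rates in degree and width at fixed depth, and in degree and depth at fixed width.
- On Hölder classes, the best degree for a given number of parameters is bounded.
- Improving the 1998 VC-dimension bound for piecewise quadratic networks by more than a factor $\log L$, at all polynomial widths, would prove Valiant's conjecture.

## 1 Introduction

The approximation power of deep ReLU networks on smoothness classes is well understood. Yarotsky [2] found that very deep networks double the classical exponent. Sharp or nearly sharp rates in width and depth followed in [3–7]. The matching lower bounds rest on the VC dimension, which is $O(PL\log P)$ for ReLU networks with $P$ parameters and $L$ layers [8, 9]. For piecewise polynomial activations of fixed degree, the bound of Bartlett, Maiorov and Meir [8] has an extra term $PL^2$. Bartlett, Harvey, Liaw and Mehrabian [9] left open whether this term is needed.

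Chen, Hao and He [1] introduced PSENet, in which each neuron applies a trainable polynomial to ReLU. They proposed raising the degree in place of the width or depth, and they asked for an analysis of the optimal degree. Their approximation theorems concern one hidden layer. The rates in [2–7] keep the activation fixed, so they do not settle either point.

In this paper, we treat degree, width and depth together on Hölder classes. Section 3 constructs networks with error $O((PL\log(Wn))^{-s/d})$ and proves this order sharp in the three regimes listed in the abstract. It also determines the optimal degree for a given number of parameters, up to a constant.

Section 4 concerns unrestricted networks that are both wide and deep. Here our upper and lower bounds do not match. We prove that small arithmetic circuits for the permanent would let a degree-two network read about $L^2/\log L$ bits from one real parameter. Thus one cannot lower the term $PL^2$ to $PL^{2-\varepsilon}$ without proving a stretched exponential lower bound for the permanent. For the related problem of counting sign changes, we improve the bound of Telgarsky [10] unconditionally and reach this barrier exactly.

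All results concern exact real weights and worst-case approximation. They say nothing about training.

## 2 The formulation of PSENet

Let $\sigma(t)=\max\{t,0\}$, let $\sigma^j$ be its $j$-th power for $j\ge1$, and put $\sigma^0(t)=t$. A PSENet of degree $n$ with $L$ hidden layers is a function

$$
v(x)=A_{L+1}h_L+b_{L+1},\qquad h_i=\sum_{j=0}^n\alpha_{i,j}\odot\sigma^j(A_ih_{i-1}+b_i),\qquad h_0=x .
$$

The entries of $A_ih_{i-1}+b_i$ are the *pre-activations*. Each neuron has its own *activation* $t\mapsto\sum_j\alpha_j\sigma^j(t)$. We consider three families of scalar networks on $\mathbb R^d$.

- $\mathcal N(W,L,n)$ has at most $L$ hidden layers of at most $W$ neurons. We always write $P=LW(W+n)$.
- $\mathcal N_p(n)$ has any widths and depth, and at most $p$ parameters. All entries of $A_i,b_i,\alpha_{i,j}$ are counted.
- $\mathcal T(W,L,n,R)\subset\mathcal N(W,L,n)$ consists of the *$R$-tame* networks. Their weights and biases have modulus at most $R$. Their pre-activations lie in $[-1,1]$ for $x\in[0,1]^d$, and their activations are bounded by $R$ on $[-1,1]$.

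Write $s=q+\beta$ with $q\in\mathbb N_0$ and $0<\beta\le1$. Let $[f]_s$ be the largest $\beta$-Hölder constant of the derivatives of order $q$. Let $F$ be the set of $f:\mathbb R^d\to\mathbb R$ with $[f]_s\le1$ and with all derivatives of order at most $q$ bounded by $1$. For a family $\mathcal N$ put

$$
E(\mathcal N)=\sup_{f\in F}\ \inf_{v\in\mathcal N}\|f-v\|_{L^\infty([0,1]^d)},\qquad K(\mathcal N)=E(\mathcal N)^{-d/s}.
$$

We call $K$ the *resolution*. Up to a constant, it is the number of uniform cells with which piecewise polynomials reach the same error. We write $\mathrm{VC}(\mathcal N)$ for the VC dimension of the sets $\{v>0\}$. Unless stated otherwise, $c,C>0$ depend only on $s$ and $d$.

We begin with upper bounds on the resolution. The counting arguments adapt those of [8, 9, 12] to trainable activations.

**Theorem 2.1.** *Let $n,L,R\ge2$, $W>d$ and $p\ge n$. Every family satisfies $K\le C(1+\mathrm{VC})$, and*

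$$
\mathrm{VC}(\mathcal N(W,L,n))\le CPL\min\{W+\log n,\ \log W+L\log n\},\tag{1}
$$

$$
K(\mathcal N_p(n))\le Cp^2\log n/n,\tag{2}
$$

$$
K(\mathcal T(W,L,n,R))\le CPL\log(WnR).\tag{3}
$$

*Proof.* Divide the cube into $m^d$ equal cells. Place on each cell a smooth bump of height $\pm cm^{-s}$. For small $c$, all $2^{m^d}$ resulting functions belong to $F$. If $E<cm^{-s}$, their approximants shatter the cell centres. This gives $K\le C(1+\mathrm{VC})$.

We use Warren's bound in the following form [11, Theorem 8.3]. Any $N\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $2(2eN\Delta/p)^p$ positivity patterns.

Fix an architecture with at most $p$ parameters, $U$ neurons and $L$ layers, and fix $N\ge p$ inputs. Once we prescribe which pre-activations are positive, all pre-activations and the output are polynomials in the parameters of degree at most $\Delta=(n+2)^L$. Listing them for all $2^U$ prescriptions bounds the number of output patterns by

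$$
2\big(2eN(U+1)2^U\Delta/p\big)^p.\tag{4}
$$

Shattering therefore forces $N\le Cp(U+L\log n)$.

If the width is at most $W$, we may instead refine the parameter space one layer at a time. This bounds the number of patterns by $[2(2eNW\Delta/p)^p]^{L+1}$, so shattering forces $N\le CpL(\log W+L\log n)$. The family $\mathcal N(W,L,n)$ is realized by a single architecture with $p\le CP$ and $U=WL$. This proves (1).

The family $\mathcal N_p(n)$ contains at most $2^p$ architectures, each with $L\le U\le p/n$. Multiplying (4) by $2^p$ proves (2).

By Markov's inequality, a tame activation is $2n^2R$-Lipschitz on $[-1,1]$. Consider two tame networks of the same shape whose weights, biases and activations differ by at most $\eta\le1$, the activations in the norm of $C[-1,1]$. By induction on the layers, their outputs differ by at most $\eta(WnR)^{CL}$.

Each activation lies in a ball of radius $R$ in a normed space of dimension $n+1$. Padding with zero neurons, we can thus cover $\mathcal T$ by $L(CR/\eta)^{CP}$ sets of diameter $\eta(WnR)^{CL}$. If $E<cm^{-s}/2$, the approximants of the bump functions are more than $cm^{-s}$ apart. Hence

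$$
m^d\le CP\big(L\log(WnR)+\log m\big).
$$

This fails when $m^d$ is comparable to a large constant multiple of $PL\log(WnR)$, which proves (3). ∎

## 3 Representation abilities and approximation properties of deep PSENet

### 3.1 Tables, integer parts and words

In this subsection $W$ is at least a large constant, $L,n\ge2$, and $B=WLn$.

We assemble networks from four operations: affine maps, ReLU, products, and polynomials of degree at most $n$ on $[0,1]$ or $[-1,1]$. A product needs four neurons, since $t^2=\sigma^2(t)+\sigma^2(-t)$. A polynomial needs one neuron, after its interval has been shifted to $[0,1]$. Values are carried forward by $\sigma^0$.

Call a construction *moderate* if the following are all at most $B^C$:

- its affine coefficients;
- the values it produces on its intended inputs;
- the supremum of each polynomial on its interval.

In a moderate construction we clip the argument of each operation to its interval, or to $[-B^C,B^C]$, using two ReLU neurons. We then rescale the pre-activations. This multiplies width and depth by constants and preserves the values on the intended inputs. The result is $B^C$-tame, and its layers are $B^C$-Lipschitz.

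**Lemma 3.1 (tables).** *For any $y_0,\dots,y_{P-1}\in[-1,1]$, a moderate network of width $CW$ and depth $CL$ maps each integer $0\le i<P$ to $y_i$.*

*Proof.* It suffices to treat $cW\max\{W,n\}$ consecutive integers in constant depth, with output zero at all other integers. We can then chain $CL$ such blocks, carrying $i$ and a running sum.

Suppose $n\le W$. Write $i=i_0+Wa+b$ with $0\le a,b<W$. A staircase with $O(W)$ pieces gives $a$, and hence $b$. Let $e_k$ be the hat function at the integer $k$. Then

$$
\sum_{k<W}e_k(a)\sum_{l<W}y_{i_0+Wk+l}\,e_l(b)
$$

is the required value. The inner sums form one affine map. Outside the block the staircase is constant, so $b\notin[0,W-1]$ and the output is zero.

Suppose $n>W$, and let $m=\lceil n/18\rceil$. We claim that any data in $[-1,1]$ at the points $j/m$, $0\le j<m$, have an interpolant of degree at most $n$ bounded by $4m$ on $[0,1]$. This is trivial for $m=1$, so assume $n\ge9m$.

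Put $\theta_j=\arccos(j/m)$. The points $\pm\theta_j$ are $1/m$-separated on the circle. The normalized Fejér kernel $\Phi$ of degree $n$ satisfies $\Phi(0)=1$ and $0\le\Phi(\theta)\le\min\{1,\pi^2/(n\theta)^2\}$ for $|\theta|\le\pi$. The functions $\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)$ are polynomials in $\cos\theta$. Their collocation matrix differs from the identity by a matrix with row sums at most $\pi^4m^2/(3n^2)<1/2$. The interpolation coefficients are therefore at most $2$, which proves the claim.

Use $W$ such polynomials in parallel. Multiply each by a piecewise linear window that selects its $m$ integers. ∎

**Lemma 3.2 (integer parts).** *Let $M$ be a power of two and let $M,1/\delta\le B^C$. A moderate network of width $CW$ and depth $CL$ approximates $\lfloor Mt\rfloor$ for all $t\in[0,1]$ with $\operatorname{dist}(Mt,\mathbb Z)\ge\delta$. It is exact if $n\le W^L$. Otherwise its error is at most $n^Ce^{-cn}$.*

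*Proof.* If $n\le W^L$, then $M$ is a product of at most $CL$ powers of two, each at most $W$. Extract the corresponding mixed-radix digits of $t$ in turn, using staircases with ramps of width $\delta/M$.

Otherwise $n$ is large and $B\le n^3$. Taylor polynomials give $(\cos\pi t,\sin\pi t)$ with error $Ce^{-n}$. For $m\le n$, the Chebyshev map

$$
(u,v)\mapsto\big(T_m(u),\,vU_{m-1}(u)\big)
$$

multiplies the angle by $m$, and it is $Cn^3$-Lipschitz on $[-1,1]^2$. Boundedly many such maps give $(\cos\pi Mt,\sin\pi Mt)$ with error $n^Ce^{-n}$.

Since $|\sin\pi Mt|\ge2\delta$, a ramp gives the sign of this sine exactly. Multiplying by that sign gives $(\cos\phi,\sin\phi)$ with $\phi=\pi(Mt-\lfloor Mt\rfloor)\in(0,\pi)$. Finally,

$$
\phi=\frac\pi2-2\arctan\frac{\cos\phi}{1+\sin\phi}.
$$

The functions $1/(1+v)$ on $[0,1]$ and $\arctan$ on $[-1,1]$ are analytic. They therefore have approximants of degree $n$ with error $Ce^{-cn}$. ∎

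The next lemma is a version of the bit extraction of [8], in which an expanding polynomial may serve as the shift. Let $I_j$ be the middle half of $[j/b,(j+1)/b]$.

**Lemma 3.3 (words).** *Let $2\le b\le\max\{W,\sqrt n\}$. There is a moderate one-layer network $\Sigma:[0,1]\to[0,1]$ of width $CW$ with the following property. For any finite sequence $j_0,j_1,\dots$ in $\{0,\dots,b-1\}$, some $a\in[0,1]$ has iterates $\Sigma^t(a)\in I_{j_t}$ for all $t$.*

*Proof.* It suffices that $\Sigma(I_j)=[0,1]$ for all $j$, since the orbit can then be chosen backwards. For $b\le W$, take a zigzag.

Otherwise $n\ge b^2\ge4\pi b$. Take $\Sigma=(1+T_n)/2$. The interval $\arccos I_j$ has length at least $1/(2b)\ge2\pi/n$, so it contains a full period of $\cos n\theta$. ∎

### 3.2 Optimal approximation rate on Hölder classes

We code functions by refining their Taylor polynomials, in the manner of Kolmogorov and Tikhomirov [13]; compare [3, 6]. Choose $C_T$ so that every $g$ with $[g]_s\le1$ is within $C_T$ of its Taylor polynomial of degree $q$ at the origin, uniformly on $[0,1]^d$. Let

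$$
G=\{g\text{ on }[0,1]^d:\ [g]_s\le1,\ \|g\|_\infty\le C_T+1\}.
$$

For a dyadic cube $Q$, let $\ell(Q)$ be its level and let $\xi_Q\in[0,1]^d$ be its local coordinate.

**Lemma 3.4.** *There is a finite set $\mathcal A$ of at least two polynomials of degree at most $q$ with the following property. For every $g\in G$ and $J\ge0$ there are $\pi_Q\in\mathcal A$ and $g_Q\in G$ such that, off the faces of the cubes,*

$$
g=\sum_{1\le\ell(Q)\le J}2^{-s\ell(Q)}\,\mathbf 1_Q\,\pi_Q(\xi_Q)+2^{-sJ}\sum_{\ell(Q)=J}\mathbf 1_Q\,g_Q(\xi_Q).\tag{5}
$$

*Proof.* Let $\mathcal A$ be a $1$-net, in the uniform norm, of the polynomials of degree at most $q$ that are bounded by $2^s(C_T+1)+C_T$. Restrict $g\in G$ to a cube of level one, pass to the local coordinate, and multiply by $2^s$. The result has seminorm at most $1$ and is bounded by $2^s(C_T+1)$.

Subtracting an element of $\mathcal A$ within distance $1$ of its Taylor polynomial gives a member of $G$. Now iterate. ∎

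The first sum in (5) has at most $2^{dJ+1}$ terms.

Next we remove the exceptional set near the grid by the median device of [4]. For an integer $H\ge2$, put $\delta=H^{-s}/(12d+12)$. Call $x\in[0,1]^d$ *$H$-regular* if every coordinate of $Hx$ has distance at least $\delta$ from $\mathbb Z$.

**Lemma 3.5.** *Suppose that each $f\in F$ is approximated within $CH^{-s}$ at the $H$-regular points by a network in $\mathcal N(W,L,n)$. Then $K(\mathcal N(CW,L+C,n))\ge cH^d$. Moderate constructions remain moderate.*

*Proof.* Replacing $f$ by $2^{-s}f(2\,\cdot)$, we need only treat $x\in[0,1/2]^d$. Consider the points

$$
x+\frac{3j\delta}{H}(1,\dots,1),\qquad 0\le j\le2d .
$$

Each coordinate is irregular for at most one $j$, so at least $d+1$ of these points are regular. The values of $f$ at these points are within $CH^{-s}$ of $f(x)$. The median of the $2d+1$ network outputs therefore has error at most $CH^{-s}$. A ReLU sorting network of constant size computes it. ∎

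**Theorem 3.1.** *There are $W_0,L_0,k_0$, depending on $s$ and $d$, such that for all $W\ge W_0$, $L\ge L_0$ and $n\ge2$,*

$$
K(\mathcal N(W,L,n))\ \ge\ K\big(\mathcal T(W,L,n,(WLn)^{k_0})\big)\ \ge\ cPL\log(Wn).
$$

*Proof.* It suffices to give a moderate construction of width $CW$ and depth $CL$, and then to divide $W$ and $L$ by constants.

*Scales.* Let $M$ be the largest power of two with $M^d\le P$. Choose $J\ge1$ with $2^{dJ}\asymp L$. Let $b$ be the largest power of two with $b^2\le\max\{W,n\}$. Let $J'$ be the largest integer with $|\mathcal A|^{2^{dJ'+1}}\le b$. Then $2^{dJ'}\asymp\log(Wn)$, and $H=M2^{J+J'}$ satisfies

$$
H^d\asymp PL\log(Wn).
$$

By Lemma 3.4, there is a dictionary of at most $b$ piecewise polynomials, on the cubes of level $J'$, that approximates every member of $G$ within $C2^{-sJ'}$. Its local coefficients are bounded. They fit into boundedly many tables of length $b2^{dJ'}\le P$. A shared dictionary of this kind goes back to Shannon [14].

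*Stored data.* Divide $[0,1]^d$ into $M^d$ equal blocks. On a block with local coordinate $\xi$ we have

$$
f=\pi(\xi)+M^{-s}g(\xi),
$$

where $\pi$ is a Taylor polynomial with coefficients in $[-1,1]$ and $g\in G$. Expand $g$ as in (5), and fix an ordering of the cubes.

By Lemma 3.3, one number $a\in[0,1]$ encodes the sequence of the $\pi_Q$, over an alphabet of constant size. A second number $a'\in[0,1]$ encodes the dictionary entries that approximate the $g_Q$, over an alphabet of size $b$. Store $a$, $a'$ and the coefficients of $\pi$ in tables indexed by the block.

*Evaluation.* Let $x$ be $H$-regular, and suppose first that Lemma 3.2 is exact.

1. Compute $\lfloor Mx\rfloor$, $\lfloor M2^Jx\rfloor$ and $\lfloor Hx\rfloor$ coordinatewise. These give the block number, the position in the finest grid, and all local coordinates.
2. Read $a$, $a'$ and $\pi$ by Lemma 3.1.
3. Run through the $O(L)$ cubes of (5), spending constant depth on each. For the cube $Q$, ramps and products give $\mathbf 1_Q(\xi)$. A fixed piecewise linear map of the current iterate of $a$ gives the coefficients of $\pi_Q$. Add the corresponding term of (5) to a running sum, and apply the shift to $a$.
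4. When $\ell(Q)=J$, also add $\mathbf 1_Q(\xi)$ times the current iterate of $a'$ to a second register, and apply the shift to $a'$.
5. The second register ends in $I_j$, where $j$ numbers the dictionary entry for the cube containing $\xi$. Recover $j$ by Lemma 3.2. Read the required local coefficients by Lemma 3.1, and evaluate the polynomial.

Adding the three contributions with their scale factors gives $f(x)$ up to $CH^{-s}$. The construction is moderate, and it has width $CW$ and depth $CL$.

*Inexact integer parts.* If $n>W^L$, then $L<\log_2n$, $B\le n^3$, and $n$ is large because $W$ is. The rest of the network amplifies errors by at most $B^{CL}\le\exp(C\log^2n)$. The errors from Lemma 3.2 are at most $n^Ce^{-cn}$.

In step 5, $b$ times the register therefore stays at distance at least $1/8$ from $\mathbb Z$, so Lemma 3.2 still applies. The final output changes by at most $\exp(C\log^2n-cn)\le H^{-s}$.

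Lemma 3.5 completes the proof. ∎

Combining this with (1) and (3) gives the sharp rates.

**Theorem 3.2.** *Fix $k\ge k_0$, and let $W\ge W_0$, $L\ge L_0$ and $n\ge2$. With constants depending on $s,d,k$,*

$$
E(\mathcal N)\asymp\big(W(W+n)L^2\log(Wn)\big)^{-s/d}
$$

*in each of the following cases:*

1. *$\mathcal N=\mathcal N(W,L,n)$ and $L\le k$;*
2. *$\mathcal N=\mathcal N(W,L,n)$ and $W\le k\log n$;*
3. *$\mathcal N=\mathcal T(W,L,n,(WLn)^k)$ and $L\le(Wn)^k$.*

*Proof.* In the first two cases the minimum in (1) is $O(\log(Wn))$. In the third case the logarithm in (3) is $O(\log(Wn))$. ∎

The next theorem answers the question of the optimal degree for Hölder classes, up to a constant.

**Theorem 3.3.** *For $n\ge2$ and $p\ge Cn$,*

$$
E(\mathcal N_p(n))\asymp\Big(\frac{p^2\log n}{n}\Big)^{-s/d}.
$$

*There is $n_*=n_*(s,d)$ such that, for all large $p$, every degree $n_*<n\le p$ gives a larger error than degree two.*

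*Proof.* Apply Theorem 3.1 with $W=W_0$ and $L=\lfloor cp/n\rfloor$, and compare with (2). The last assertion follows from (2), because $\log n/n\to0$. ∎

**Remark 3.1.**

1. If only one of $W,L,n$ grows, the resolution has order $W^2\log W$, $L^2$ or $n\log n$, respectively. In particular, a network of fixed width and depth converges at the rate $(n\log n)^{-s/d}$ through its degree alone.
2. For $n\le W$, the order in Theorem 3.1 is that of ReLU networks; see [5] for $s\le1$ and [4, 6, 7] for higher smoothness. Our contribution in this section is the dependence on $n$.
3. Raising the degree from $2$ to $W$ at most doubles $P$. In cases 1 and 3 of Theorem 3.2, it also changes the error by at most a constant factor.

## 4 Wide and deep PSENet and arithmetic circuits

### 4.1 The barrier

Theorem 3.2 does not cover unrestricted networks with, for example, $W=L^k$ and $n=2$. There Theorems 2.1 and 3.1 give

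$$
cPL\log L\le K\le CPL^2 .
$$

We now relate this gap to algebraic complexity.

An arithmetic circuit uses variables, real constants, and binary sums and products. Let $S(\tau)\ge1$ be the smallest size of a circuit for

$$
\mathcal Q_\tau(Y)=\sum_{e\in\{0,1\}^\tau}\ \prod_{0\le i\le k<\tau}Y_{ik}^{\,e_ie_k}.
$$

The function $S$ is nondecreasing, since setting the last diagonal variable to zero gives $\mathcal Q_{\tau-1}$. We use two published results.

- **Valiant [15].** The permanent is complete for the class VNP over $\mathbb R$. The family $\mathcal Q_\tau$ lies in VNP, because each factor equals $1+e_ie_k(Y_{ik}-1)$. Thus $\mathcal Q_\tau$ is obtained from a permanent of order $\tau^{O(1)}$ by substituting variables and constants. If $\mathrm{VP}=\mathrm{VNP}$, then $S(\tau)\le\tau^{O(1)}$. Valiant conjectured that $\mathrm{VP}\ne\mathrm{VNP}$.
- **Valiant, Skyum, Berkowitz and Rackoff [16].** A polynomial of degree $\Delta\ge2$ with a circuit of size $S$ has a circuit of size $(S\Delta)^{O(1)}$ and depth $O(\log\Delta)$, with binary products and sums of arbitrary fan-in.

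It follows that a degree-two PSENet of width $(\tau S(\tau))^C$ and depth $C\log\tau$ computes $\mathcal Q_\tau$ exactly.

Polynomials in VNP can have Newton polygons with exponentially many edges. This was exploited by Koiran, Portier, Tavenas and Thomassé [17] and by Hrubeš and Yehudayoff [18], and we use the same phenomenon. The additional step here is to store the data in an exponent. High powers of the stored number then have to be computed only once, because they can be updated cheaply after each round of reading.

**Lemma 4.1.** *Let $L\ge2$ and $2\le n\le2^L$. There is an integer $\kappa$ with $cL^2\log n/\log L\le\kappa\le L^3$ and a PSENet $\Lambda:\mathbb R\to\mathbb R^\kappa$ of degree $n$, depth $CL$ and width $(L\,S(L^2))^C$ with the following property. For some $z_0<z_1<\dots<z_{2^\kappa-1}$, the vector $\Lambda(z_m)$ is the binary expansion of $m$.*

*Proof.* Put

$$
\tau=L\lfloor\log_2n\rfloor\le L^2,\qquad D=2^\tau,\qquad T=\lceil L/\log_2L\rceil,\qquad \kappa=\tau T .
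$$

Write $m$ in base $D$ with digits $j_1,\dots,j_T$, the most significant first. Let $h_T=2\tau+4$ and $h_r=8Dh_{r+1}$. Define

$$
v_r=\sum_{r'\ge r}j_{r'}h_{r'}=h_r(j_r+\rho_r),\qquad z_m=2^{v_1}.
$$

Then $0\le\rho_r\le1/4$, and $z_m$ increases with $m$.

At the start of round $r$, the network holds the numbers

$$
Z_i=2^{2^{i+1}v_r},\qquad 0\le i<\tau .
$$

For $r=1$ these are the powers $z_m^{2^{i+1}}$. They are computed in $L$ layers, since one layer performs up to $\lfloor\log_2n\rfloor$ successive squarings.

*Reading a digit.* For $0\le j<D$ put

$$
w_j=2^{2jv_r-j^2h_r}=2^{v_r^2/h_r}\,2^{-h_r(j-j_r-\rho_r)^2}.
$$

If $j\ne j_r$, then $(j-j_r-\rho_r)^2-\rho_r^2\ge1-2\rho_r\ge1/2$. Hence

$$
w_j\le2^{-h_r/2}w_{j_r}\le\frac{w_{j_r}}{4D}\quad(j\ne j_r),\qquad w_{j_r}\ge w_0=1 .
$$

Write $j=\sum_i2^ie_i(j)$ in binary. The sum

$$
\Theta_i=\sum_{j<D}(-1)^{e_i(j)}w_j
$$

then has sign $(-1)^{e_i(j_r)}$ and modulus at least $3/4$. Clipping $1/2-\Theta_i$ to $[0,1]$ gives the bit $e_i(j_r)$ exactly.

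To compute $\Theta_i$, set

$$
Y_{ii}=2^{-4^ih_r}Z_i,\qquad Y_{ik}=2^{-2^{i+k+1}h_r}\quad(i<k).
$$

Expanding $j^2$ in the bits of $j$ shows that the term of $\mathcal Q_\tau(Y)$ indexed by $e(j)$ equals $w_j$. Thus $\Theta_i$ is the value of $\mathcal Q_\tau$ with $Y_{ii}$ negated. We evaluate all $\tau$ of these sums in parallel, in depth $C\log\tau$.

*Updating the powers.* Since $v_{r+1}=v_r-j_rh_r$, the next value of $Z_i$ is

$$
Z_i\prod_{k<\tau}\Big(1+e_k(j_r)\big(2^{-2^{i+k+1}h_r}-1\big)\Big).
$$

Each factor in the product is an affine function of one known bit. Binary product trees compute all the updates in depth $C\log\tau$.

The bits already found are carried forward. The total depth is $L+CT\log\tau\le CL$, and the width is at most $(L\,S(L^2))^C$. ∎

**Theorem 4.1.** *There are $L_1$ and $k_1$, depending on $s$ and $d$, such that if*

$$
L\ge L_1,\qquad 2\le n\le L,\qquad W\ge\big(L\,S(L^2)\big)^{k_1},
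$$

*then both $K(\mathcal N(W,L,n))$ and $\mathrm{VC}(\mathcal N(W,L,n))$ are at least $cPL^2\log n/\log L$.*

*Proof.* Apply Lemmas 3.1, 3.2 and 4.1 with $W$ and $L$ divided by large constants. Their hypotheses still hold for large $L_1$ and $k_1$, and the integer parts are exact. Take $M$ as in the proof of Theorem 3.1, so that $M^d\asymp P$.

Code each letter of $\mathcal A$ by $\lceil\log_2|\mathcal A|\rceil$ bits. Choose the largest $J$ with $2^{dJ+1}\lceil\log_2|\mathcal A|\rceil\le\kappa$. Then $2^{dJ}\asymp\kappa$. Put $H=M2^J$.

On each block write $f=\pi+M^{-s}g$ as before. All the letters $\pi_Q$ in (5) fit into one number $z_m$. Store this number, divided by a common constant, and the coefficients of $\pi$ in tables.

At an $H$-regular point, the network finds the block, reads $z_m$, and applies $\Lambda$. The coefficients of each $\pi_Q$ are fixed polynomials in boundedly many bits. Constant further depth and width $C\kappa$ therefore suffice to evaluate the first sum in (5). The error is at most $CH^{-s}$.

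Lemma 3.5 gives $K\ge cP\kappa$. The bound on the VC dimension follows from $K\le C(1+\mathrm{VC})$. ∎

**Corollary 4.1.**

1. *If $\mathrm{VP}=\mathrm{VNP}$, there is an integer $k$ such that, for $W=L^k$, $L\ge L_1$ and $2\le n\le L$, the resolution and the VC dimension of $\mathcal N(W,L,n)$ both lie between*
$$
cPL^2\log n/\log L\quad\text{and}\quad C_kPL^2\log n .
$$
2. *Suppose that, for some $\varepsilon,a>0$, the resolution or the VC dimension of $\mathcal N(W,L,2)$ is $O(PL^{2-\varepsilon}(\log W)^a)$ for all large $W$ and $L$. Then, for some $\gamma>0$ and all large $m$, every circuit for the $m\times m$ permanent has size at least $\exp(m^\gamma)$.*

*Proof.* The first assertion follows from Theorems 2.1 and 4.1.

For the second, take $W=\lceil(L\,S(L^2))^{k_1}\rceil$. Theorem 4.1 forces $(\log W)^a\ge c'L^\varepsilon/\log L$ for some $c'>0$. Hence $S(\tau)\ge\exp(\tau^{\gamma'})$ for some $\gamma'>0$ and all large $\tau$. Valiant's theorem transfers this bound to the permanent. ∎

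**Remark 4.1.**

1. For $n=2$, the lower bound on the VC dimension also holds with the single fixed activation $\sigma^2$, which is the setting of [8, 9]. Indeed, $t$ is a combination of four such neurons, and $(\sigma^2(t+\eta)-\sigma^2(t))/(2\eta)$ tends uniformly to $\sigma(t)$. The shattering obtained from the bump functions has strict signs, so it survives this replacement.
2. Degree one satisfies $K\le CPL\log(WL)$ by [9]. So proving that degree two gains at most a polylogarithmic factor over degree one would establish Valiant's conjecture.
3. The equality $\mathrm{VP}=\mathrm{VNP}$ is widely believed to be false. Corollary 4.1 shows what a proof of a better upper bound must achieve. It is not evidence that the order $PL^2$ is attained.

### 4.2 Sign changes

Let $\mathrm{Osc}(W,L)$ be the largest number of sign changes on $\mathbb R$ of a network in $\mathcal N(W,L,2)$ with one input. Counting roots layer by layer, as in [10], gives

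$$
\log\mathrm{Osc}(W,L)\le C(L^2+L\log W).
$$

We show that the term $L^2$ is not sharp. The proof uses Wronskians, which Koiran, Portier and Tavenas [19] applied to sums of products of sparse polynomials.

**Theorem 4.2.** *If $W\ge2$ and $L\ge4\log_2W$, then*

$$
\log\mathrm{Osc}(W,L)\le\frac{CL^2}{\log(L/\log_2W)} .
$$

*If $\mathrm{VP}=\mathrm{VNP}$, then $\log\mathrm{Osc}(L^k,L)\asymp L^2/\log L$ as $L\to\infty$, for every sufficiently large fixed integer $k$.*

*Proof.* Put $r=\lfloor\frac12\log_2(L/\log_2W)\rfloor\ge1$. Then $r2^r\log_2W\le L$.

Let $I$ be an open interval on which the outputs of layer $\ell$ are polynomials. Their degrees are at most $2^\ell$. Let $V$ be the span of all products of at most $2^r$ of them, including the empty product. Then

$$
m=\dim V\le(W+1)^{2^r},
$$

and the members of $V$ have degree at most $2^{2L}$.

Choose a basis of $V$. The Wronskians of its $m$ initial segments are nonzero polynomials of degree at most $m2^{2L}$. Their zeros divide $I$ into at most $m^22^{2L}+1$ intervals. On each of these, no Wronskian vanishes. By the classical Wronskian criterion [20, Chapter XI], every nonzero member of $V$ has at most $m-1$ zeros on such an interval.

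For any fixed pattern of signs, the pre-activations of the next $r$ layers belong to $V$. Each of these layers therefore divides each current interval into at most $Wm$ parts. Altogether, $r$ layers multiply the number of polynomial pieces by at most

$$
(m^22^{2L}+1)(Wm)^r\le2^{CL}.
$$

After $\lceil L/r\rceil$ such groups of layers there are at most $2^{CL^2/r}$ pieces. The output has degree at most $2^L$ on each piece. This proves the upper bound.

For the second assertion, apply Lemma 4.1 with $n=2$ and with $L$ divided by a constant. If $\mathrm{VP}=\mathrm{VNP}$, the width is polynomial in $L$. The last bit of $\Lambda(z_m)$ alternates with $m$. Subtracting $1/2$ from this output gives at least $2^\kappa-1$ sign changes, where $\kappa\ge cL^2/\log L$. ∎

## 5 Conclusion

On Hölder classes, the resolution of PSENet has order $W(W+n)L^2\log(Wn)$ for bounded depth, for width $O(\log n)$, and for polynomially tame networks of polynomial depth. For a given number of parameters, the optimal degree is bounded.

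The order for unrestricted wide and deep networks remains undetermined. Any polynomial improvement of the classical upper bound in that regime would give a stretched exponential lower bound for the permanent. For sign changes in one variable, our unconditional bound already meets the barrier up to a constant in the exponent. A version of Theorem 4.2 for many variables might do the same for the VC dimension, by removing a factor $\log L$ from the bound of [8].
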